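\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fd}{f^{\mathrm{d}}}
\newcommand{\ud}{u^{\mathrm{d}}}
\newcommand{\Uc}{U^{\mathrm{c}}}
\newcommand{\Ur}{U^{\mathrm{r}}}
\newcommand{\pd}{\pi^{\mathrm{d}}}
\newcommand{\Pir}{\Pi^{\mathrm{r}}}
\newcommand{\bid}{\hat{\pi}^{\mathrm{d}}}

\begin{document}

\title{A Short Proof of Equilibrium Existence and Uniqueness for Strategic Bidding in Congested Distribution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a Distribution System Operator (DSO) pays consumers to relieve congestion, it can be profitable to buy energy on the day-ahead market in order to sell it back on the redispatch market. Silani and Tindemans modeled this increase-decrease game as a stochastic mean field game. They showed that it has a unique Nash equilibrium, ordered by utility, if the supply function is continuous and nondecreasing, the utilities have a positive density on a bounded interval, and congestion is not certain. Uniqueness refers to trades and prices, up to a null set of indifferent agents. In this paper, we give a short, self-contained proof of this theorem. We extend the gain from buying to all real utilities and observe that, in any equilibrium, it changes sign at the largest zero of one explicit function. The proof rests on the intermediate value theorem. It involves no differentiation and allows any distribution of the inflexible load.
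\end{abstract}

\begin{IEEEkeywords}
Increase-decrease game, mean field game, redispatch, Nash equilibrium.
\end{IEEEkeywords}

\section{Introduction}\label{sec:1}
Flexible loads such as electric vehicles and batteries can push a distribution network beyond its capacity. One remedy is a redispatch market, in which the Distribution System Operator (DSO) buys back part of the energy scheduled on the day-ahead market. A day-ahead purchase then carries an option to resell. Consumers who price this option into their bids buy more and thereby add to the congestion. This is the increase-decrease game.

The game has been studied in several settings. In \cite{holmberg}, large games with many producers and certain information are considered, and zonal pricing with counter-trading is shown to give an efficient dispatch together with extra payments to export-constrained producers. In \cite{hirth}, it is shown that the incentive to game does not require market power. A model with finitely many providers and incomplete information about costs is analyzed in \cite{ehrhart}. In \cite{silani}, Silani and Tindemans consider a large population of consumers and a random inflexible load. Their main result \cite[Theorem~4]{silani} is that, under regularity conditions and uncertain congestion, there is a unique Nash equilibrium, described by two utility thresholds.

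The proof in \cite{silani} is the only one that we know for this model. It passes through seven lemmas, a corollary and three preliminary theorems. It first orders the strategies in a hypothetical equilibrium and derives a bid function that depends on the unknown day-ahead threshold. It then expresses this function through the density of the congestion price and differentiates it above the threshold, below the threshold and along the diagonal. Two boundary solutions are treated separately, and a change of variables gives the equation for the interior solution.

In this paper, we replace these steps with two observations. First, the value of a purchase to a consumer depends only on the purchases of consumers with higher utility. The marginal buyer may therefore act as though everybody had bought. Second, if a closed redispatch market is given the price $-\infty$ instead of $0$, uncertain congestion makes the gain from buying an increasing bijection of the whole real line. Its zero orders the agents, also when all or none of them trade. Together, the observations identify this zero as the largest zero of a function that does not depend on the equilibrium, and uniqueness follows.

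The model, the best response calculation, the optimal bid and the threshold equation are due to \cite{silani}. The first observation is implicit, for equilibrium profiles, in \cite[Corollary~1]{silani}, and the principle behind it is familiar from priority service \cite{chao,wilson}. We describe the population as a nonatomic game in the manner of \cite{schmeidler}. No result of these papers is used in our proofs.

The contributions are the following: (i)~existence, ordering and uniqueness are obtained from one short argument under the assumptions of \cite{silani}; (ii)~the prices, the bids and the three cases of \cite[Theorem~3]{silani} are read off afterwards; (iii)~no density is required for the inflexible load or for the prices, and congestion has to be uncertain only at equilibria.

\subsection{Notation}
We write $[s]^+:=\max(s,0)$ and use the convention $\max(s,-\infty)=s$. The probability $\Pr$ and the expectation $\E$ refer to the random inflexible load.

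\section{Model description}\label{sec:2}
In this section, we state the model of \cite{silani}. We write its clearing rules for arbitrary purchases, so that no ordering is presupposed.

The agents form a nonatomic measure space $(\mathcal{N},\mu)$. Agent $i$ has a positive utility $u_i\in[u^{\min},u^{\max}]$ per unit of energy and a maximum consumption $e_i^{\max}>0$. Flexible demand is distributed over utilities with density $\eta$, so the demand with utility above $u\in\R$ is
\begin{equation}
\phi(u):=\int_{\{u_i>u\}}e_i^{\max}\,d\mu(i)=\int_u^\infty\eta(w)\,dw .
\end{equation}
The day-ahead supply function is $\fd$ and the network capacity is $c$. The inflexible load is $d_0+D$, where $d_0$ is known and $D$ is an arbitrary real random variable. The capacity left for flexible loads is
\begin{equation}
K:=[c-d_0-D]^+ .
\end{equation}

\begin{assumption}\textbf{(Supply and demand).}\label{as1}
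The function $\fd$ is continuous and nondecreasing. The density $\eta$ is integrable, positive on $[u^{\min},u^{\max}]$ and zero elsewhere.
\end{assumption}

In Stage~1, agent $i$ buys $e_i^{\mathrm{d}}\in[0,e_i^{\max}]$. We call a measurable family $e=(e_i^{\mathrm{d}})_{i\in\mathcal{N}}$ a \emph{profile}. Its volume and its day-ahead clearing price are
\begin{equation}\label{eq:pd}
q_e:=\int_{\mathcal{N}}e_i^{\mathrm{d}}\,d\mu(i),\qquad \pd_e:=\fd(d_0+q_e).
\end{equation}
The volume held by agents with utility above $u\in\R$ is
\begin{equation}
\phi_e(u):=\int_{\{u_i>u\}}e_i^{\mathrm{d}}\,d\mu(i).
\end{equation}
For $u\le v$ we have $0\le\phi_e(u)-\phi_e(v)\le\phi(u)-\phi(v)$, so $\phi_e$ is continuous and nonincreasing. It equals $q_e$ for $u\le u^{\min}$ and $0$ for $u\ge u^{\max}$.

In Stage~2, $D$ is revealed. If $q_e>K$, there is \emph{congestion} and the redispatch market opens. Agent $i$ then sells back $e_i^{\mathrm{r}}\in[0,e_i^{\mathrm{d}}]$ at the uniform price $\Pir_e$. Its welfare is
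\begin{equation}\label{eq:W}
W_i=(u_i-\pd_e)\,e_i^{\mathrm{d}}+(\Pir_e-u_i)\,e_i^{\mathrm{r}},
\end{equation}
where the last term is absent if the market stays closed. By \eqref{eq:W}, an agent sells everything at a price above its utility and nothing at a price below it. A price $w$ thus leaves the flexible load $\phi_e(w)$. The DSO pays the lowest price that brings this load down to $K$:
\begin{equation}\label{eq:pr}
\Pir_e:=\inf\{w\in\R:\phi_e(w)\le K\}\in[-\infty,u^{\max}].
\end{equation}
Since $\phi_e$ is continuous and nonincreasing, for all $w\in\R$,
\begin{equation}\label{eq:iff}
\Pir_e\le w\iff\phi_e(w)\le K .
\end{equation}
Formula \eqref{eq:pr} gives $-\infty$ exactly when the market is closed. In \cite{silani}, this event is recorded by the price $0$. The game is the same, since no agent sells at either price.

A single agent affects neither price, and it can obtain any admissible quantity by bidding for it above $\pd_e$. Hence a family of bids admits no profitable deviation exactly when the resulting profile satisfies the following definition.

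\begin{definition}\textbf{(Nash equilibrium).}\label{def1}
A profile $e$ is a Nash equilibrium if, for each $i\in\mathcal{N}$, the purchase $e_i^{\mathrm{d}}$ followed by optimal resale maximizes $\E[W_i]$ at the prices $\pd_e$ and $\Pir_e$.
\end{definition}

Uniqueness refers to trades and prices, because a bid price can be moved on the same side of $\pd_e$ without any effect.

\begin{assumption}\textbf{(Uncertain congestion).}\label{as2}
Every Nash equilibrium $e$ satisfies $\Pr(q_e>K)\neq1$.
\end{assumption}

This assumption does not presuppose that an equilibrium exists. It holds whenever $\Pr(\phi(u^{\min})>K)\ne1$, for instance when $D$ is Gaussian with positive variance. The proof of \cite[Theorem~3]{silani} uses this stronger condition, since it applies the inequality at every candidate threshold.

\section{Mean field game approach}\label{sec:3}
In this section, we state the two observations as lemmas and deduce the theorem. Assumption~\ref{as1} is in force throughout.

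\subsection{Individual agent strategy}
For a profile $e$ and \emph{every} $u\in\R$, define the gain
\begin{equation}\label{eq:g}
g_e(u):=\E[\max(u,\Pir_e)]-\pd_e .
\end{equation}
It is finite because $\Pir_e\le u^{\max}$.

\begin{lemma}\textbf{(Gain from buying).}\label{lem1}
A profile $e$ is a Nash equilibrium if and only if, for all $i\in\mathcal{N}$,
\begin{equation}\label{eq:br}
e_i^{\mathrm{d}}=\begin{cases}
e_i^{\max},&\text{if } g_e(u_i)>0,\\
0,&\text{if } g_e(u_i)<0.
\end{cases}
\end{equation}
For every profile, $g_e$ is continuous and nondecreasing. If $\Pr(q_e>K)\ne1$, it is an increasing bijection of $\R$.
\end{lemma}
\begin{proof}
With optimal resale, \eqref{eq:W} becomes $W_i=e_i^{\mathrm{d}}\big(\max(u_i,\Pir_e)-\pd_e\big)$. Thus $\E[W_i]=e_i^{\mathrm{d}}\,g_e(u_i)$, which gives \eqref{eq:br}. For $u\le v$, the difference $\max(v,\Pir_e)-\max(u,\Pir_e)$ lies in $[0,v-u]$, and it equals $v-u$ when the market is closed. Hence
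\[
(v-u)\Pr(q_e\le K)\le g_e(v)-g_e(u)\le v-u,
\]
which gives the remaining claims.
\end{proof}

\subsection{Ordered agent strategies}
We say that a profile \emph{has threshold} $t\in\R$ if the agents with $u_i>t$ buy $e_i^{\max}$ and those with $u_i<t$ buy nothing. The threshold may lie outside $[u^{\min},u^{\max}]$. Let
\begin{equation}
\Uc:=\inf\{w\in\R:\phi(w)\le K\}
\end{equation}
be the redispatch price when all agents buy their maximum, and define
\begin{equation}\label{eq:h}
h(u):=\E[\max(u,\Uc)]-\fd(d_0+\phi(u)),\quad u\in\R .
\end{equation}
The function $h$ depends only on the data of the model. It is continuous, since its first term is $1$-Lipschitz and $\fd$ and $\phi$ are continuous.

\begin{lemma}\textbf{(Gain at and above a threshold).}\label{lem2}
If $e$ has threshold $t$, then $h(u)\ge g_e(u)$ for all $u\ge t$, with equality at $u=t$.
\end{lemma}
\begin{proof}
We have $q_e=\phi(t)$, and $\phi_e=\phi$ on $[t,\infty)$. So for $u\ge t$, \eqref{eq:iff} gives
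\begin{align}\nonumber
\max(u,\Pir_e)&=\min\{w\ge u:\phi(w)\le K\}\\ \label{eq:key}
&=\max(u,\Uc).
\end{align}
Therefore $h(u)-g_e(u)=\fd(d_0+\phi(t))-\fd(d_0+\phi(u))$, which is nonnegative and vanishes at $u=t$.
\end{proof}

\subsection{Equilibrium of the stochastic mean field game}

\begin{theorem}\textbf{(Existence, ordering and uniqueness).}\label{thm1}
Let Assumption~\ref{as1} hold. Then a Nash equilibrium exists. If Assumption~\ref{as2} also holds, then $h$ has a largest zero $\ud$, and the Nash equilibria are exactly the profiles with threshold $\ud$. The equilibrium is then unique, apart from the null set of indifferent agents with $u_i=\ud$.
\end{theorem}
\begin{proof}
\emph{Existence.} Suppose that $h(t)=0$, and let $e$ have threshold $t$. By Lemma~\ref{lem2}, $g_e(t)=0$. Since $g_e$ is nondecreasing, \eqref{eq:br} holds, so $e$ is an equilibrium. If $h$ has no zero, then $h>0$ everywhere, because $h$ is continuous and $h(u)=u-\fd(d_0)$ for $u\ge u^{\max}$. Let all agents buy their maximum. This profile has threshold $u^{\min}$, so $g_e(u_i)\ge g_e(u^{\min})=h(u^{\min})>0$, and \eqref{eq:br} holds again.

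\emph{Uniqueness.} Let $e$ be any equilibrium. By Assumption~\ref{as2} and Lemma~\ref{lem1}, $g_e$ has a zero $t\in\R$, is negative below $t$ and is positive above $t$. By \eqref{eq:br}, $e$ has threshold $t$. Lemma~\ref{lem2} now gives
\[
h(t)=0,\qquad h(u)\ge g_e(u)>0\quad\text{for all }u>t .
\]
So $t$ is the largest zero of $h$, which does not depend on $e$. Conversely, every profile with this threshold is an equilibrium by the first paragraph.
\end{proof}

The description of the equilibrium in \cite[Theorems~1--3]{silani} can now be read off.

\begin{corollary}\textbf{(Trades, prices and bids).}\label{cor1}
Let Assumptions~\ref{as1} and \ref{as2} hold and let $e$ be the equilibrium. Put $\Ur:=\max(\ud,\Uc)$ and $\bid(u):=\E[\max(u,\Pir_e)]$.
\begin{itemize}
\item[(i)] The day-ahead price is $\fd(d_0+\phi(\ud))$. The redispatch market opens exactly when $\Uc>\ud$, and its price is then $\Uc$.
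\item[(ii)] Agents with $u_i<\ud$ do not trade. Agents with $\ud<u_i<\Ur$ buy $e_i^{\max}$ and sell all of it back. Agents with $u_i>\Ur$ buy $e_i^{\max}$ and keep it.
\item[(iii)] The bids $(e_i^{\max},\bid(u_i))$ are optimal and produce the equilibrium.
\item[(iv)] If $\fd(d_0+\phi(u^{\min}))<\bid(u^{\min})$, all agents buy. If $\fd(d_0+\phi(u^{\max}))>\bid(u^{\max})$, no agent buys. Otherwise $\ud\in[u^{\min},u^{\max}]$. In all three cases, $\ud$ is the only real solution of
\begin{equation}\label{eq:thr}
\fd(d_0+\phi(u))=u+\E\big[[\Uc-u]^+\big].
\end{equation}
\end{itemize}
\end{corollary}
\begin{proof}
We have $q_e=\phi(\ud)$. By \eqref{eq:iff} for the profile in which everybody buys, $\phi(\ud)>K$ is equivalent to $\Uc>\ud$. By \eqref{eq:key}, $\max(\ud,\Pir_e)=\Ur$. This gives (i), and comparing $u_i$ with $\Pir_e$ gives (ii).

By the proof of Theorem~\ref{thm1}, $\bid(u)-\pd_e=g_e(u)$ has the sign of $u-\ud$. Hence the bids in (iii) clear at $\pd_e$ and give each agent its optimal purchase. No other price clears them, because the accepted volume is nonincreasing in the price and $\fd$ is nondecreasing.

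Next, $\pd_e\le\fd(d_0+\phi(u^{\min}))$, with equality if $\ud<u^{\min}$. By the sign property, the first condition in (iv) is therefore equivalent to $\ud<u^{\min}$. Symmetrically, the second is equivalent to $\ud>u^{\max}$. Finally, \eqref{eq:thr} says that $h(u)=0$. By the existence part of the proof of Theorem~\ref{thm1}, any zero of $h$ is a zero of the gain of some equilibrium. By the uniqueness part, it equals $\ud$.
\end{proof}

To compare with \cite{silani}, note that $\Uc=\phi^{-1}(c-d_0-D)$ if $0\le c-d_0-D<\phi(u^{\min})$, where $\phi$ is inverted on $[u^{\min},u^{\max}]$. If $c-d_0-D<0$, then $\Uc=u^{\max}$. In the remaining case we have $\Uc=-\infty$, where \cite{silani} puts $u^{\min}$. This choice does not affect \eqref{eq:thr} for $u\ge u^{\min}$, so \eqref{eq:thr} is the threshold equation of \cite[Theorem~3]{silani}. The first two cases of (iv) are labeled there by $\ud=0$ and $\ud=u^{\max}$.

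\subsection{Fixed day-ahead price and certain congestion}
The existence part of Theorem~\ref{thm1} allows a constant supply function and certain congestion. The proofs also allow $\eta$ to vanish inside $[u^{\min},u^{\max}]$, since positivity was used only to write $\Uc$ in terms of $\phi^{-1}$. This covers the existence statement of \cite[Section~III-D]{silani}. Uniqueness can fail without Assumption~\ref{as2}, as Section~\ref{sec:4} illustrates. The next result, which is not needed for Theorem~\ref{thm1}, allows that assumption to be checked at a single equilibrium.

\begin{corollary}\textbf{(Spare capacity at one equilibrium).}\label{cor2}
Let Assumption~\ref{as1} hold. If some Nash equilibrium $e$ satisfies $\Pr(d_0+D+q_e<c)>0$, then Assumption~\ref{as2} holds.
\end{corollary}
\begin{proof}
The uniqueness argument applies to $e$, so $e$ has a threshold $t$ with $h(t)=0$. Since $\phi$ is continuous and $\Pr(\phi(t)<K)>0$, we have $\Pr(\Uc<t)>0$. In any profile $\tilde e$ with $q_{\tilde e}>q_e=\phi(t)$, some agent with $u_i<t$ buys a positive amount. From $\phi_{\tilde e}\le\phi$ we get $\Pir_{\tilde e}\le\Uc$, so
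\[
g_{\tilde e}(u_i)\le\E[\max(u_i,\Uc)]-\fd(d_0+\phi(t))<h(t)=0 .
\]
This violates \eqref{eq:br}. Thus every equilibrium has volume at most $q_e$ and is uncongested with positive probability.
\end{proof}

If $D$ has a density, as in \cite{silani}, the hypothesis says only that the capacity is not exceeded with certainty at $e$.

\section{Illustrative example}\label{sec:4}
Let $\eta=1$ on $[u^{\min},u^{\max}]=[1,2]$, let the day-ahead price be fixed at $p$, and let $K$ be uniform on $[0,2]$. Congestion has probability at most $1/2$, so both assumptions hold. From \eqref{eq:h},
\[
h(u)+p=\begin{cases}
u/2+3/4,&u\le1,\\
1+u^2/4,&1\le u\le2,\\
u,&u\ge2.
\end{cases}
\]
All agents buy if $p<5/4$, no agent buys if $p>2$, and $\ud=2\sqrt{p-1}$ in between. For $p=3/2$ we obtain $\ud=\sqrt2$. The agents with utilities in $(\sqrt2,3/2)$ then buy only because they may be paid to sell back.

Now keep $p=3/2$ but let $K=1/2$ with certainty. Then $\Uc=3/2$ and $h(u)=[u-3/2]^+$, so every threshold $t\in[1,3/2]$ gives an equilibrium. Congestion is certain for $t<3/2$. This is the multiplicity described in \cite[Section~III-D]{silani}, and it shows that Assumption~\ref{as2} cannot be dropped from the uniqueness statement.

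\section{Conclusions and Future Work}\label{sec:5}
We have given a short proof that, under Assumptions~\ref{as1} and \ref{as2}, the increase-decrease game of \cite{silani} has a unique Nash equilibrium and that this equilibrium is ordered by utility. Every zero of $h$ gives an equilibrium, and an equilibrium with uncertain congestion must have the largest zero as its threshold. The argument relies on a single ranking of the agents. Coupled time slots and networks with several constraints, where such a ranking may not exist, are left for future work.

\end{document}
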